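# Good Leverage Points Cap the Convergence Rate of Robust Principal Component Estimation in Spatial Functional Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spatial scalar-on-function regression model can be fitted by projecting the curves onto robust functional principal components (RFPC) and solving Huberized likelihood equations. We ask what this estimator loses through good leverage points, that is, atypical curves whose responses obey the model. We find its exact worst-case convergence rate for infinite-dimensional curves that need not be elliptical. With covariance eigenvalues of order $k^{-a}$, the estimator is minimax up to a smoothness threshold, beyond which its rate stays at $n^{-2a/(2a+1)}$, however the number of components is chosen. An arbitrarily small contamination of a Gaussian process, leaving its mean and covariance unchanged, suffices to cause this. For smooth coefficient functions, we also find the exact dependence of the rate on the departure from ellipticity. In contrast, the RFPC basis reconstructs the curves at the optimal order even when any fraction below one half is replaced arbitrarily. Pooling the robust and classical bases removes the ceiling.

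*Keywords*: functional principal component analysis; leverage points; minimax rate; projection pursuit; saturation; spatial autoregressive model.

## 1 Introduction

Linear regression of a scalar on a curve goes back at least to Hastie and Mallows (1993). A standard estimator regresses the response on leading functional principal component (FPC) scores. It attains minimax rates however smooth the coefficient function is, and it does not need Gaussian or elliptical curves (see, e.g., Hall and Horowitz, 2007; Blanchard and Mücke, 2018).

For areal data, a spatial lag of the response is added, which gives the spatial autoregressive scalar-on-function regression model (SSoFRM; see, e.g., Huang et al., 2021). Beyaztas, Mandal and Shang (2024) proposed a robust fit in two stages. They replace the FPC basis with the projection-pursuit RFPC basis of Bali et al. (2011), and the likelihood equations with the M-estimating equations of Tho et al. (2023). From an influence function analysis based on Bali and Boente (2015), they conclude that only good leverage points can have much effect. In ordinary regression such points are regarded as harmless. Are they harmless here?

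Existing theory does not answer this question. Bali et al. (2011) prove consistency for a fixed number of directions. The Fisher consistency results of Kalogridis and Van Aelst (2019) and Beyaztas et al. (2024) assume elliptical curves of finite rank. The most recent analysis, by Mutis, Beyaztas and Shang (2026), fixes the truncation level and assumes that truncation causes no error. Rates are available for robust penalized estimators (Kalogridis and Van Aelst, 2023), but these do not use the RFPC basis.

This study shows that the cost of good leverage points lies in the truncation error, and that it can be a power of $n$. Let the covariance operator $\Gamma$ have eigenvalues of order $k^{-a}$, and let the coefficient function be $\beta=\Gamma^sg$ with $\|g\|\le1$. The minimax rate for the regression function is $n^{-\nu(s)}$, where
$$\nu(s)=\frac{a(2s+1)}{a(2s+1)+1}.$$
We prove that the exact worst-case rate of the RFPC-based estimator is
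$$n^{-\nu(\min\{s,1/2\})}. \tag{1}$$
It is therefore minimax if and only if $s\le1/2$. For $s\ge1$, if the departure from ellipticity is at most $\omega=\omega_n\in[0,1]$ in the sense of Section 2, the exact rate is
$$n^{-\nu(s)}+\omega^{2/(2a+1)}\,n^{-2a/(2a+1)}. \tag{2}$$
The second term is attained by Gaussian curves with a proportion of order $\omega$ of atypical ones. The lower bounds cover every data-driven choice of the number of components.

The ceiling in (1) equals the saturation rate of ridge regression (see, e.g., Li, Zhang and Lin, 2023), although the estimator involves no shrinkage. The upper bound treats projection pursuit as a weak greedy algorithm, an idea from approximation theory (DeVore and Temlyakov, 1996; Binev et al., 2011). The closest result on approximate deflation is that of Jambulapati et al. (2024), who show that it captures a constant share of the optimal explained variance. Regression requires the unexplained variance to vanish at the optimal order, and this is what we prove.

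Section 2 presents the model and Section 3 the estimators. Section 4 describes the contaminated curves that produce the ceiling, and Section 5 concludes. The Appendix lists the conditions and then states and proves the theorems.

## 2 Model and notations

Let $\mathcal H=\mathcal L^2(\mathcal I)$. The curves $X_1,\dots,X_n$ are i.i.d. with law $\mathcal F$ and mean zero. Their covariance operator $\Gamma$ has eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$ and a complete system of eigenfunctions $e_k$. We write $\|h\|_\Gamma^2=\langle h,\Gamma h\rangle$, and similarly for other positive operators. The SSoFRM is
$$Y=\rho_0WY+m+\sigma_0\xi,\qquad m_i=\beta_0+\langle X_i,\beta\rangle,$$
where $W$ is the spatial weight matrix and $\xi\sim N(0,I_n)$ is independent of the curves. We assume $\beta\in\mathcal B_s=\{\Gamma^sg:\|g\|\le1\}$ for some $s\ge0$.

The departure from ellipticity is measured by
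$$\omega(\mathcal F)=\sup\big\{E[f(\langle\alpha,X\rangle)\langle h,X\rangle]:\ |f|\le1,\ \|h\|_\Gamma=1,\ \langle\alpha,\Gamma h\rangle=0\big\}\in[0,1].$$
This index vanishes exactly when regressions between projections are linear, which characterizes elliptical laws (Eaton, 1986).

An estimate $\widehat m_i=\widehat\beta_0+\langle X_i,\widehat\beta\rangle$ is assessed on the observed spatial units by the truncated squared error
$$L_n=\frac1n\sum_{i=1}^n\min\{(\widehat m_i-m_i)^2,1\}.$$
Lower bounds for $L_n$ also hold for the ordinary mean squared error. On $\mathbb R^n$ we use $\langle x,y\rangle_n=n^{-1}x^\top y$, its norm $\|\cdot\|_n$, and $\|x\|_{1,n}=n^{-1}\sum_i|x_i|$. The letter $Z$ denotes a standard normal variable.

## 3 Estimation

### 3.1 RFPC basis

Let $\varphi(x)=1-(1-x^2)_+^3$ be the biweight loss. Its usual tuning constant only rescales the M-scale and does not affect the basis. Let $\widehat\mu$ be a centre computed from the curves, such as their spatial median. The M-scale with breakdown point one half is
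$$\widehat\sigma_M(\alpha)=\sup\{x>0:\Psi_n(\alpha/x)\ge\tfrac12\},\qquad \Psi_n(\gamma)=\frac1n\sum_{i=1}^n\varphi(\langle\gamma,X_i-\widehat\mu\rangle),$$
with $\sup\emptyset=0$. The $k$th RFPC function $\phi_k$ is any maximizer of $\widehat\sigma_M$ over unit vectors orthogonal to $\phi_1,\dots,\phi_{k-1}$. We write $V_K=\operatorname{span}(\phi_1,\dots,\phi_K)$, $P_K$ for the projection onto $V_K$, and $Q_K=I-P_K$.

Put $S_k=\widehat\sigma_M(\phi_k)$ and, when $S_k>0$, $\gamma_k=\phi_k/S_k$. Every unit vector $\alpha\perp V_{k-1}$ satisfies $\Psi_n(\alpha/S_k)\le\frac12=\Psi_n(\gamma_k)$. The Lagrange multiplier rule therefore gives
$$\nabla\Psi_n(\gamma_k)\in V_k. \tag{3}$$

### 3.2 Pooled basis

The pooled basis consists of $\phi_1,\dots,\phi_K$ and the first $K$ eigenfunctions of the sample covariance operator. Its span contains $V_K$, so it keeps the approximation guarantee under gross contamination (Theorem B.1). It also gives the minimax rate for every $s$ (Theorem C.1).

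### 3.3 M-estimate

Let $\mathcal Z\subset\mathbb R^n$ be spanned by the vector of ones and the score vectors of the chosen basis. Let $\psi_j$ be the Huber function with constant $c_j$, for $j=1,2,3$. Put $\varrho_j=E\psi_j(Z)^2$ and $G(\rho)=W(I_n-\rho W)^{-1}$. For $z\in\mathcal Z$, the standardized residual is $r=\{(I_n-\rho W)Y-z\}/\sigma$. The equations of Tho et al. (2023) are
$$\psi_1(r)\perp\mathcal Z,\qquad \eta_2=0,\qquad\eta_3=0, \tag{4}$$
where
$$\eta_2=\|\psi_2(r)\|_n^2-\varrho_2,\qquad \eta_3=\frac{\langle G(\rho)z,\psi_3(r)\rangle_n}{\sigma}+\langle\psi_3(r),G(\rho)\psi_3(r)\rangle_n-\frac{\varrho_3\operatorname{tr}G(\rho)}{n}.$$
A root $(z,\sigma,\rho)$ is the estimate $(\widehat m,\widehat\sigma,\widehat\rho)$. Our upper bounds concern the *local roots*, those with $(\sigma,\rho)$ in a fixed neighbourhood of $(\sigma_0,\rho_0)$, and we prove that they exist. Our lower bounds hold for all roots in the parameter space.

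## 4 Application to contaminated Gaussian curves

Let $\lambda_k=k^{-a}$, and let $w=\sum_kw_ke_k$ be a unit vector with $w_1=2^{-1/2}$. Let $D$ take the values $0$, $d$ and $-1/2$ with probabilities $1-p$, $p/(1+2d)$ and $2dp/(1+2d)$. Here $d$ is a numerical constant, fixed in Appendix D. Define the law $\mathcal F_{p,w}$ by
$$X\mid D\ \sim\ N\big(0,\ \Gamma+D\,(\Gamma^{1/2}w)\otimes(\Gamma^{1/2}w)\big).$$
The curves with $D=d$ have an inflated amplitude along one shape. Their responses follow the model, so they are good leverage points. The curves with $D=-1/2$ make $ED=0$.

Thus $\mathcal F_{p,w}=(1-p)N(0,\Gamma)+pH$, where the clean law, the contaminating law $H$ and the mixture all have covariance $\Gamma$. There is no ambiguity about which eigenfunctions define smoothness. The Gaussian part contributes nothing to $\omega$, so $\omega(\mathcal F_{p,w})\le p$.

Take $\beta=e_1$, which belongs to every $\mathcal B_s$. The contamination moves $\phi_1$ away from $e_1$ by only order $p$, but it does so in the rough direction $\Gamma^{1/2}w$. The $N$th coordinate of $\phi_1$ becomes of order $p\,w_N\lambda_N^{1/2}$. Theorem D.1 shows that later components cannot cancel this error until $K$ is of order $N$. The estimator must pay either a squared bias of order $p^2w_N^2\lambda_N^2$ or a variance of order $N/n$.

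This happens at a single fixed law. Take any small fixed $p>0$, put $w_{2^l}=\sqrt3/(\pi l)$ for $l\ge1$, and let the other coordinates after the first vanish. With probability tending to one, every choice of $K$ then gives
$$L_n\ge c_p\,n^{-2a/(2a+1)}(\log n)^{-2}.$$
On the same data, the pooled basis attains $n^{-1+\epsilon}$ for any $\epsilon>0$. Table 1 illustrates the worst-case rates.

**Table 1.** Worst-case rates when $a=2$, the eigenvalue decay of Brownian motion.

| $s$ | Minimax, and pooled basis | RFPC, fixed $\omega>0$ | Largest order of $\omega$ at which RFPC is minimax |
|---|---|---|---|
| $1/2$ | $n^{-4/5}$ | $n^{-4/5}$ | $1$ |
| $1$ | $n^{-6/7}$ | $n^{-4/5}$ | $n^{-1/7}$ |
| $2$ | $n^{-10/11}$ | $n^{-4/5}$ | $n^{-3/11}$ |

## 5 Conclusion

The RFPC-based estimator does not need ellipticity, or Fisher consistency of its basis, to be consistent. It is even minimax without them when $s\le1/2$. For smoother coefficient functions, mild good leverage points cost it a power of $n$. Appending the classical components recovers the loss.

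Several questions remain open:

1) For $1/2<s<1$, we have the exact rate for fixed $\omega>0$, but not for all sequences $\omega_n\to0$.

2) Under arbitrary replacement of curves, our guarantee concerns the basis only. We make no such claim for the Huber stage.

3) The curves are assumed independent, and the upper bounds use an identification condition that can fail for dense weight matrices.

## Appendix A: Conditions

Fix $a>1$ and $\Lambda\ge4$. Put $G=G(\rho_0)=(g_{ij})$ and $\bar g=n^{-1}\operatorname{tr}G$.

- $C_1$. $\Lambda^{-1}k^{-a}\le\lambda_k\le\Lambda k^{-a}$ for all $k$.
- $C_2$. For every $\alpha\ne0$, the variable $\langle\alpha,X\rangle/\|\alpha\|_\Gamma$ has a density bounded by $\Lambda$.
- $C_3$. $E\langle\alpha,X\rangle^4\le\Lambda\|\alpha\|_\Gamma^4$ for every $\alpha$.
- $C_4$. $\|\widehat\mu\|$ is bounded by a constant with probability tending to one.
- $C_5$. $\|\widehat\mu\|=O_P(n^{-1/2})$.
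- $C_6$. The pair $(\sigma,\rho)$ ranges over a compact rectangle in $(0,\infty)\times(-1,1)$ with $(\sigma_0,\rho_0)$ in its interior. The absolute row and column sums of $W$ and $(I_n-\rho W)^{-1}$ are bounded uniformly in $n$ and $\rho$.
- $C_7$. $n^{-1}\|G+G^\top-2\bar gI_n\|_F^2$ is bounded away from zero.

Conditions $C_1$–$C_3$ require neither eigenvalue gaps nor symmetry. They hold for $\mathcal F_{p,w}$ when $pd\le2/3$, since its standardized projections are normal scale mixtures with variances at least $1/2$ and fourth moment at most $3(1+pd/2)$.

Condition $C_7$ identifies $\rho_0$ and is not used in the lower bounds. It holds for row-normalized nonnegative weights with zero diagonal and boundedly many neighbours when $\rho_0\ge0$, because then $G\ge W$ entrywise.

The sample mean satisfies $C_4$ and $C_5$. The spatial median satisfies $C_4$, since its norm is at most $2n^{-1}\sum_i\|X_i\|$. It also satisfies $C_5$ when $\mathcal F$ is symmetric. Indeed, with $U_i=X_i/\|X_i\|$ and $\|x\|\le1$,
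$$\frac1n\sum_i(\|X_i-x\|-\|X_i\|)\ge-\langle\bar U,x\rangle+\frac1n\sum_i\frac{\|x\|^2-\langle U_i,x\rangle^2}{2(\|X_i\|+1)}.$$
Here $E\|\bar U\|^2=1/n$, and the quadratic form is uniformly within $O_P(n^{-1/2})\|x\|^2$ of its mean. That mean is at least $c\|x\|^2$, by $C_2$ applied to a unit vector in $\operatorname{span}(e_1,e_2)$ orthogonal to $x$. Convexity gives $C_5$.

The law and $\beta$ may depend on $n$, so all statements are uniform. Constants in $\lesssim$ and $\asymp$ depend only on fixed quantities, and "with high probability" means with probability tending to one. We use symmetrization, contraction, Gaussian concentration and the Sudakov–Fernique and Dudley inequalities in their standard forms (see, e.g., Vershynin, 2018).

For an integer $N$, define the dual pair of norms
$$\|h\|_{(N)}^2=\|h\|_\Gamma^2+\lambda_N\|h\|^2,\qquad\|x\|_*=\|(\Gamma+\lambda_N)^{-1/2}x\|.$$
Condition $C_1$ gives $E\|X\|_*^2\lesssim N$, and $C_3$ then gives $E\|X\|_*^4\lesssim N^2$.

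## Appendix B: Approximation

**Theorem B.1.** *Assume $C_1$ and $C_2$, and fix $\epsilon<1/2$ and $M<\infty$. For large $n$, the following holds with probability at least $1-e^{-cn}$. Replace at most $\epsilon n$ curves arbitrarily, and compute the RFPC basis with any centre satisfying $\|\widehat\mu\|\le M$. Then, for all $1\le K\le n$,*
$$\|Q_K\Gamma Q_K\|\lesssim K^{-a},\qquad\operatorname{tr}(Q_K\Gamma)\lesssim K^{1-a},\qquad\sup_{\beta\in\mathcal B_s}\|Q_K\beta\|_{(K)}^2\lesssim K^{-a(1+2\min\{s,1/2\})}.$$

The first two orders are those attained by the true eigenfunctions.

*Proof.* Put $\widetilde\Gamma=\Gamma+\widehat\mu\otimes\widehat\mu$, $q(\alpha)=\|\alpha\|_{\widetilde\Gamma}$ and $N=\lfloor c_0n\rfloor$. We first find constants $b_1<b_2$ such that, for unit vectors $\alpha$,
$$\widehat\sigma_M(\alpha)\le b_2\max\{q(\alpha),\lambda_N^{1/2}\},\qquad \widehat\sigma_M(\alpha)\ge b_1q(\alpha)\quad\text{if }q(\alpha)^2\ge\lambda_N. \tag{5}$$

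Let $\kappa=(1/2-\epsilon)/2$, and take expectations over a fresh curve $X$ with $\widehat\mu$ held fixed. Since $\varphi(x)\le3x^2$, we have $E\varphi(\langle\alpha,X-\widehat\mu\rangle/x)\le\kappa$ for $x\ge b_2q(\alpha)$, if $b_2$ is large.

For $x=b_1q(\alpha)$, this expectation is at least $1-P(|\langle\alpha,X-\widehat\mu\rangle|<x)$. If $\|\alpha\|_\Gamma^2\ge b_1q(\alpha)^2$, the probability is at most $2\Lambda b_1^{1/2}$ by $C_2$. Otherwise, for $b_1\le1/4$, we have $|\langle\alpha,\widehat\mu\rangle|\ge3q(\alpha)/4$, and Chebyshev's inequality bounds it by $4b_1$. Choose $b_1$ so that both bounds are at most $\kappa$.

Now consider the averages of $\varphi(\langle\gamma,X_i\rangle-y)$ over the clean sample, for $\|\gamma\|_{(N)}\le2/b_1$ and $|y|\le1/b_1$. By symmetrization and contraction, their maximal deviation from their means has expectation $O(\sqrt{N/n})$. For small $c_0$, the bounded differences inequality makes it less than $\kappa$ with probability $1-e^{-cn}$. Replacement changes each average by at most $\epsilon$. Since $2\kappa+\epsilon=1/2$, (5) follows.

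Put $\ell_k=\|Q_k\widetilde\Gamma Q_k\|$ and $T_k=\operatorname{tr}(Q_k\widetilde\Gamma)$. The $j$th eigenvalue of $Q_k\widetilde\Gamma Q_k$ is at most $\lambda_{j-1}$ for $j\ge2$. Hence $T_k\le J\ell_k+\sum_{j\ge J}\lambda_j$ for every $J\geq1$, and $J=\lceil\ell_k^{-1/a}\rceil$ gives
$$T_k\lesssim\ell_k^{(a-1)/a}. \tag{6}$$
If $\ell_K\le(b_2/b_1)^2\lambda_N$, then $\ell_K\lesssim n^{-a}\le K^{-a}$. Otherwise, (5) and the maximality of $\phi_k$ give, for every $k\le K$,
$$T_{k-1}-T_k=q(\phi_k)^2\ge(b_1/b_2)^2\ell_{k-1}\gtrsim T_{k-1}^{a/(a-1)}.$$
By convexity, $T_k^{-1/(a-1)}$ increases by at least a constant at each step. So $T_k\lesssim(k+1)^{1-a}$. Summing the decrements over $K/2<k\le K$ gives $K\ell_K\lesssim T_{\lfloor K/2\rfloor}$.

In both cases $\ell_K\lesssim K^{-a}$, and (6) gives the trace bound. Finally, for $s\le1/2$ and a unit vector $x\perp V_K$, Jensen's inequality gives $\langle x,\Gamma^{2s}x\rangle\le\ell_K^{2s}$. Thus $\|Q_K\beta\|^2\lesssim\lambda_K^{2\min\{s,1/2\}}$ for every $s$, while $\|Q_K\beta\|_{(K)}^2\lesssim\lambda_K\|Q_K\beta\|^2$. ∎

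From now on the curves are an i.i.d. sample from $\mathcal F$. Put $\widehat\Gamma=n^{-1}\sum_iX_i\otimes X_i$ and $\Psi(\gamma)=E\varphi(\langle\gamma,X\rangle)$.

**Lemma B.1.** *Assume $C_1$ and $C_3$, and let $N\le\sqrt n$.*

*(i) Uniformly in $h$, $\big|\|h\|_{\widehat\Gamma}^2-\|h\|_\Gamma^2\big|\le O_P(N/\sqrt n)\|h\|_{(N)}^2$.*

*(ii) Under $C_5$, for fixed $M$,*
$$\varepsilon_N:=\sup_{\|\gamma\|_{(N)}\le M}\big\{|\Psi_n(\gamma)-\Psi(\gamma)|+\|\nabla\Psi_n(\gamma)-\nabla\Psi(\gamma)\|_*\big\}=O_P\Big(\frac{N+N^{a/2}}{\sqrt n}\Big).$$

*Proof.* The operator $(\Gamma+\lambda_N)^{-1/2}(\widehat\Gamma-\Gamma)(\Gamma+\lambda_N)^{-1/2}$ has expected squared Hilbert–Schmidt norm at most $E\|X\|_*^4/n$. This proves (i).

For (ii), put $f_{\gamma,h}(x)=\varphi'(\langle\gamma,x\rangle)\langle h,x\rangle$, with $\|h\|_{(N)}\le1$. Then
$$|f_{\gamma,h}(x)-f_{\gamma',h'}(x)|\lesssim\|x\|_*|\langle\gamma-\gamma',x\rangle|+|\langle h-h',x\rangle|.$$
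After Gaussian symmetrization, the Sudakov–Fernique inequality compares the empirical process with $n^{-1}\sum_i\{Z_i\|X_i\|_*\langle\gamma,X_i\rangle+Z_i'\langle h,X_i\rangle\}$, where the multipliers are independent standard normals. The expected supremum of the latter is $O(N/\sqrt n)$.

Centring at $\widehat\mu$ changes the average of $f_{\gamma,h}$ by $O\{\|\widehat\mu\|_*(1+\|h\|_{\widehat\Gamma})\}=O_P(N^{a/2}/\sqrt n)$. This bounds the gradients. Integrating from $\gamma=0$ bounds the values. ∎

**Lemma B.2.** *Assume $C_1$–$C_5$ and $K\lesssim n^{1/(2a+1)}$. With high probability,*
$$\|Q_K\Gamma P_K\|\lesssim\lambda_K^{1/2}\{\omega(\mathcal F)+\varepsilon_K\}.$$

*Proof.* For $k\le K$, (5) gives $S_k^2\gtrsim\ell_{k-1}\ge\max\{\lambda_k,\|\phi_k\|_\Gamma^2\}$. So $\|\gamma_k\|_{(K)}\lesssim1$, and Lemma B.1 gives $\Psi(\gamma_k)\in[1/3,2/3]$. It follows that $\|\gamma_k\|_\Gamma\asymp1$, and hence $\sum_kS_k^2\lesssim\operatorname{tr}\Gamma$.

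Let $U=\langle\gamma_k,X\rangle$ for a fresh curve, and put $t_k=E[U\varphi'(U)]/EU^2$. Since $x\varphi'(x)\ge6x^2\{1-\varphi(x)\}$, we have $E[U\varphi'(U)]\ge6y^2\{1/3-P(|U|\le y)\}$ for every $y>0$. Condition $C_2$ therefore gives $t_k\gtrsim1$.

Split any $h$ into a multiple of $\gamma_k$ and a $\Gamma$-orthogonal remainder. The definition of $\omega$ gives $|\langle\nabla\Psi(\gamma_k)-t_k\Gamma\gamma_k,h\rangle|\lesssim\omega(\mathcal F)\|h\|_\Gamma$. Thus
$$\|\nabla\Psi_n(\gamma_k)-t_k\Gamma\gamma_k\|_*\lesssim\omega(\mathcal F)+\varepsilon_K.$$
Theorem B.1 gives $\|Q_Kx\|\lesssim\lambda_K^{1/2}\|x\|_*$. By (3), therefore, $\|Q_K\Gamma\phi_k\|\lesssim S_k\lambda_K^{1/2}\{\omega(\mathcal F)+\varepsilon_K\}$. Square and sum over $k$. ∎

The next lemma is a variant of the argument of Davis and Kahan (1970).

**Lemma B.3.** *Let $P$ be an orthogonal projection, let $Q=I-P$, and suppose $\|Q\Gamma Q\|\le\ell$. Then $\|Q\Gamma^s\|\lesssim\ell^s+\ell^{\min\{s-1,0\}}\|Q\Gamma P\|$.*

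*Proof.* Let $\Pi$ project onto the eigenfunctions with $\lambda_k>2\ell$. Then
$$Q\Pi\Gamma^s=(Q\Gamma Q)(Q\Pi\Gamma^s)(\Pi\Gamma^{-1})+(Q\Gamma P)\Pi\Gamma^{s-1}.$$
The first term has norm at most $\frac12\|Q\Pi\Gamma^s\|$. Also, $\|(I-\Pi)\Gamma^s\|\le(2\ell)^s$. ∎

## Appendix C: Rates of convergence

**Theorem C.1.** *Assume $C_1$–$C_4$, $C_6$ and $C_7$, and let $\beta\in\mathcal B_s$. In each case below, (4) has a local root with high probability, and all local roots satisfy*
$$L_n+(\widehat\sigma-\sigma_0)^2+(\widehat\rho-\rho_0)^2=O_P(K/n).$$

*(i) The RFPC basis is used with $K\asymp n^{1-\nu(\min\{s,1/2\})}$.*

*(ii) Condition $C_5$ holds, $s\ge1$, $\omega(\mathcal F)\le\omega\le1$, and the RFPC basis is used with $K\asymp n^{1-\nu(s)}+(n\omega^2)^{1/(2a+1)}$.*

*(iii) The pooled basis is used with $K\asymp n^{1-\nu(s)}$.*

For non-elliptical curves we have no control of the conditioning of the RFPC scores. We therefore analyse the second stage for an arbitrary design.

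**Lemma C.1.** *Assume $C_6$ and $C_7$. Let $m$ and $\mathcal Z$ be deterministic, with $n^{-1}\sum_i|m_i|^3\lesssim1$ and $\dim\mathcal Z\lesssim K$. Suppose that $K\to\infty$ and*
$$\delta_n^2:=K/n+\min_{z\in\mathcal Z}\|m-z\|_n^2\to0.$$
*With high probability, a local root exists, and all local roots satisfy $L_n+(\widehat\sigma-\sigma_0)^2+(\widehat\rho-\rho_0)^2\lesssim\delta_n^2$.*

*Proof.* Rescale so that $\sigma_0=1$. Put $t=\rho-\rho_0$, $u=\sigma-1$, $u'=u+t\bar g$, $\widetilde m=Gm$ and $v=z-m+t\widetilde m$. Then
$$r=\{(I_n-tG)\xi-v\}/\sigma.$$
We let $v$ range over $\mathcal Z+\operatorname{span}(m,\widetilde m)$, and write $\bar v$ for $v$ clipped coordinatewise to $[-1,1]$. For small $R>0$, define the norm
$$[v]_R=\inf\{\|v'\|_n/R+\|v''\|_{1,n}/R^2:v=v'+v''\}.$$
If $[v]_R\le x$, then $\|\bar v\|_n\le(x+\sqrt x)R$ and $\|v\|_{1,n}\le xR$. If $[v]_R=B\ge2$, splitting the coordinates at $|v_i|=1$ gives
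$$n^{-1}\sum_i\min\{v_i^2,|v_i|\}\ge BR^2/2. \tag{7}$$

Let $\Theta_R=\{[v]_R\le B,\ |t|\le R,\ |u|\le R\}$, where $B$ is fixed in Step 3. Let $H$ be the Huber loss with $H'=\psi_1$, and let $r^0$ be the value of $r$ at $v=0$. Put $\eta_0=n^{-1}\sum_i\{H(r_i)-H(r_i^0)\}$. The first equation of (4) says that $z$ minimizes the convex function $\eta_0$.

*Step 1: expectations on $\Theta_R$.* The variable $r_i$ is normal, with mean $-v_i/\sigma$ and standard deviation $1-u-tg_{ii}+O(R^2)$. Put $\kappa_j=P(|Z|\le c_j)$, $q_j=E[Z^2;|Z|\le c_j]$ and $\epsilon_i=\bar v_i^2+R^2$. Taylor's formula, together with the Hermite expansion of a covariance in the last line, gives
$$\begin{aligned}
E\psi_j(r_i)&=-\kappa_j\bar v_i+O(\epsilon_i),\qquad |E\psi_j(r_i)|\lesssim|\bar v_i|,\\
E\psi_j(r_i)^2&=\varrho_j-2q_j(u+tg_{ii})+O(\epsilon_i),\\
E\psi_3(r_i)\psi_3(r_l)&=-t\kappa_3^2(g_{il}+g_{li})+O(\epsilon_i+\epsilon_l),\qquad i\ne l.
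\end{aligned}$$
The $\epsilon_i$ have average $O(R^2)$. Condition $C_6$ gives $n^{-1}\sum_i|\widetilde m_i|^3\lesssim1$, so Hölder's inequality gives $n^{-1}\sum_i\epsilon_i|\widetilde m_i|=O(R^{4/3})$.

Moreover, $G(\rho)-G=tG(\rho)G$. Hence $G(\rho)z=\widetilde m+y'+y''$, with $\|y'\|_n\lesssim R$ and $\|y''\|_{1,n}\lesssim R^2$. Summing the expansions yields
$$E\eta_2=-2q_2u'+O(R^2),\qquad E\eta_3=-\kappa_3\langle\widetilde m,\bar v\rangle_n-2q_3\bar gu'-Jt+O(R^{4/3}), \tag{8}$$
where, by $C_7$,
$$J=\frac{2q_3}{n}\sum_i(g_{ii}-\bar g)^2+\frac{\kappa_3^2}{2n}\sum_{i\ne l}(g_{il}+g_{li})^2\gtrsim1.$$
Finally, $E\eta_0=n^{-1}\sum_iD_i(v_i)$ for even convex functions $D_i$. They satisfy $D_i(x)\asymp\min\{x^2,|x|\}$, $D_i''\lesssim1$ and $D_i'(x)=\kappa_1\bar x+O(\bar x^2+R^2)$, with constants free of $B$.

*Step 2: deviations.* Given $B$ and $\varepsilon>0$, we claim that there are $M$ and $R_0$ for which the following holds with high probability. For all dyadic $R\in[M\delta_n,R_0]$, uniformly on $\Theta_R$,
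$$|\eta_0-E\eta_0|\le\varepsilon R^2,\qquad|\eta_j-E\eta_j|\le\varepsilon R\quad(j=2,3). \tag{9}$$

For $j=2,3$, take a net of mesh $\gamma$ in the norm $\max\{[v]_R,|t|/R,|u|/R\}$. For fixed $\gamma$ it has $e^{O(K)}$ points. Moving to the nearest one changes $\psi_j(r)$ by $O\{\sqrt\gamma R(1+\|\xi\|_n)\}$ in $\|\cdot\|_n$. It changes $\eta_j$ by the same order plus $O(R^2)$.

At a net point, the contribution of $y''$ is $O(R^2)$ for every $\xi$. The rest of $\eta_j$ is $O(n^{-1/2})$-Lipschitz in $\xi$. For small $\gamma$ and $R_0$, Gaussian concentration bounds the probability of failure on $\{\|\xi\|_n\le2\}$ by $\exp\{O(K)-c\varepsilon^2nR^2\}$.

For $\eta_0$, at fixed $v$ we have $|\partial_t\eta_0|\lesssim\|\bar v\|_n\|\xi\|_n$ and $|\partial_u\eta_0|\lesssim\|v\|_{1,n}$. We may thus restrict $(t,u)$ to $O(\gamma^{-2})$ values, at a cost of $O\{\gamma R^2(1+\|\xi\|_n)\}$. At fixed $(t,u)$, the increment $\eta_0(v)-\eta_0(v')$ is Lipschitz in $\xi$ with constant $O(R[v-v']_R^{1/2}/\sqrt n)$, and $\eta_0(0)=0$. Dudley's inequality bounds the maximal deviation by $O\{R(\sqrt K+x)/\sqrt n\}$, with probability $1-2e^{-x^2}$. Take $x=c\varepsilon R\sqrt n$.

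Since $nR^2\ge M^2K$, for large $M$ the failure probabilities sum over dyadic $R$ to $o(1)$. This proves (9).

*Step 3: the first equation.* Let $z_0$ be the projection of $m$ onto $\mathcal Z$. Fix $|t|,|u|\le R$, and put $v_0=z_0-m+t\widetilde m$. Then $\|v_0\|_n\lesssim R$ and $E\eta_0(v_0)\lesssim R^2$, with constants free of $B$. By (7) and (9), a sufficiently large $B$ makes $\eta_0(v)>\eta_0(v_0)$ whenever $[v]_R=B$. Hence minimizers over $z\in\mathcal Z$ exist, and all have $[v]_R<B$.

Compare a minimizer $v$ with $(1-\gamma)v+\gamma v_0$, now with $\gamma=\sqrt\varepsilon$. Since $D_i((1-\gamma)v_i)\le D_i(v_i)$, Taylor's formula and (9) give
$$-2\varepsilon R^2\le\gamma(1-\gamma)\kappa_1\langle\bar v,v_0\rangle_n+O\Big(\frac\gamma n\sum_i\epsilon_i|v_{0i}|+\gamma^2R^2\Big).$$
Because $\|z_0-m\|_n\le R/M$, it follows that
$$t\langle\widetilde m,\bar v\rangle_n\ge-O(\sqrt\varepsilon+R^{1/3}+M^{-1})R^2. \tag{10}$$

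*Step 4: the roots.* Put $\eta_4=\eta_3-(q_3/q_2)\bar g\eta_2$. By (8)–(10), every minimizer satisfies
$$u'\eta_2\le-2q_2u'^2+\varepsilon'R^2,\qquad t\eta_4\le-Jt^2+\varepsilon'R^2,$$
where $\varepsilon'$ can be made arbitrarily small through $\varepsilon$, $M$ and $R_0$.

Let $x=\max\{|t|,|u'|\}$, and let $R$ be the least dyadic number not below $\max\{|t|,|u|,M\delta_n\}$. Suppose $|t|,|u|\le R_0/2$ and $x\ge M\delta_n$. Then $R\lesssim x$, so
$$t\eta_4<0\ \text{ if }|t|=x,\qquad u'\eta_2<0\ \text{ if }|u'|=x. \tag{11}$$
Every root with $|t|,|u|\le R_0/2$ therefore has $x<M\delta_n$. For such a root, $L_n^{1/2}\le\|\bar v\|_n+|t|\|\widetilde m\|_n\lesssim\delta_n$.

For existence, take a ball in $\mathcal Z$ containing all minimizers associated with the square $\{x\le M\delta_n\}$. Add $(P_{\mathcal Z}\psi_1(r),\eta_4,\eta_2)$ to $(z,t,u')$, and project onto the product of the ball and the square. This map has a fixed point by Brouwer's theorem. There, $z$ minimizes $\eta_0$ over the ball, and hence over $\mathcal Z$. The signs (11) exclude the boundary of the square, so $\eta_2=\eta_4=0$. ∎

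*Proof of Theorem C.1.* Condition on the curves. By $C_3$, the moment bound in Lemma C.1 holds with high probability. Let $P$ project onto any subspace of the span of the basis, and put $Q=I-P$. In every case $K=o(\sqrt n)$, so Lemma B.1 gives $\delta_n^2\le K/n+2\|Q\beta\|_{(K)}^2$. It remains to show that $\|Q\beta\|_{(K)}^2=O_P(K/n)$.

Case (i) follows from Theorem B.1. In case (ii), Theorem B.1 and Lemmas B.2 and B.3 give
$$\|Q_K\beta\|_{(K)}^2\lesssim\lambda_K^{2s+1}+\lambda_K^2(\omega^2+\varepsilon_K^2)=O_P(K/n).$$
In case (iii), Theorem B.1 suffices if $s\le1/2$. Otherwise $\lambda_K\gtrsim n^{-1/2}$, and we let $P$ be the classical FPC projection. The sample covariance is within $O_P(n^{-1/2})$ of $\Gamma$, so $\|Q\Gamma Q\|=O_P(\lambda_K)$ and $\|Q\Gamma P\|=O_P(n^{-1/2})$. Lemma B.3 gives $\|Q\beta\|_{(K)}^2=O_P(\lambda_K^{2s+1}+1/n)$. ∎

## Appendix D: Saturation

**Theorem D.1.** *There are constants $d,\theta,c>0$ with the following property. Let the curves have law $\mathcal F_{p,w}$, let $\beta=e_1$, and assume $C_5$ and $C_6$. Suppose that $p=p_n\le\theta$ and $np^2\ge n^\epsilon$ for some fixed $\epsilon>0$. Let $N$ be the largest power of two not exceeding $(np^2)^{1/(2a+1)}$, and suppose $|w_N|\ge1/(3\log N)$. With high probability:*

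*(i) every $b\in V_{\lfloor\theta N\rfloor}$ satisfies $\|b-\beta\|_\Gamma\ge c\,p|w_N|N^{-a}$;*

*(ii) for every number of RFPC components, every root of (4) satisfies*
$$L_n\ge c\,w_N^2\,p^{2/(2a+1)}n^{-2a/(2a+1)}.$$

Part (i) concerns the span itself, so it applies to any second stage.

*Proof.* Put $K=\lfloor\theta N\rfloor$ and $\lambda=\lambda_N$. Until (i) is proved, implied constants do not depend on $\theta$, which is chosen small.

Let $\chi(x)=E\varphi(\sqrt xZ)$. Its derivative is $\chi'(x)=E[Z\varphi'(\sqrt xZ)]/(2\sqrt x)$, which is continuous, positive and bounded, and vanishes at infinity. Let $\chi(x_0)=1/2$, and fix $d$ so that
$$\sup_{x\ge x_0d/8}\chi'(x)\le\tfrac12\min_{x_0/4\le x\le2x_0}\chi'(x). \tag{12}$$

*Step 1: the scales.* We have $|\Psi(\gamma)-\chi(\|\gamma\|_\Gamma^2)|\le p$. By Lemma B.1, with high probability $|\Psi_n(\gamma)-\chi(\|\gamma\|_\Gamma^2)|<2\theta$ whenever $\|\gamma\|_{(N)}^2\le4x_0$. Put $x_\pm=\chi^{-1}(\frac12\pm2\theta)=x_0+O(\theta)$. For unit vectors $\alpha$, it follows that
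$$\widehat\sigma_M^2(\alpha)\le\max\{\|\alpha\|_\Gamma^2,\lambda\}/x_-,\qquad\widehat\sigma_M^2(\alpha)\ge\|\alpha\|_\Gamma^2/x_+\quad\text{if }\|\alpha\|_\Gamma^2\ge\lambda.$$
Some unit vector orthogonal to $V_{k-1}$ has $\|\alpha\|_\Gamma^2\ge\lambda_k$. Writing $\Delta_k=\|\phi_k\|_\Gamma$, we obtain, for $k\le K$,
$$\Delta_k^2\ge\{1-O(\theta)\}\lambda_k\ge\lambda/(2\theta),\qquad x_k:=\|\gamma_k\|_\Gamma^2\in[x_0/2,2x_0]. \tag{13}$$
Define the unit vectors $f_k=\Gamma^{1/2}\phi_k/\Delta_k$, and put $\tau_k=\langle f_k,w\rangle$. Since $\lambda_1=1$ and $\lambda_2<1/2$, (13) gives $\|f_1-e_1\|=O(\sqrt\theta)$ after a choice of sign. In particular, $\tau_1\ge1/2$.

*Step 2: the gradients.* We have $\Psi(\gamma)=E\chi(\|\gamma\|_\Gamma^2+D\langle\gamma,\Gamma^{1/2}w\rangle^2)$. With $\chi_k'=\chi'\{x_k(1+D\tau_k^2)\}$ and expectations taken over $D$, differentiation gives
$$\nabla\Psi(\gamma_k)=2\sqrt{x_k}\,E[\chi_k']\;\Gamma^{1/2}(f_k+u_kw),\qquad u_k=\tau_k\frac{E[D\chi_k']}{E[\chi_k']}.$$
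Here $E[\chi_k']\asymp1$ and
$$E[D\chi_k']=\frac{pd}{1+2d}\big[\chi'\{x_k(1+d\tau_k^2)\}-\chi'\{x_k(1-\tau_k^2/2)\}\big].$$
Thus $|u_k|\lesssim p|\tau_k|$ for every $k$, while (12) gives $|u_1|\gtrsim p$.

By (3) and Lemma B.1, there are vectors $\zeta_k$ such that
$$g_k:=\Gamma^{1/2}(f_k+u_kw)+\zeta_k\in V_k,\qquad\Big(\sum_{k\le K}\|\zeta_k\|_*^2\Big)^{1/2}\lesssim\sqrt N\,\varepsilon_N.$$
Since $\sqrt n\ge N^{a+1/2}/p$, the right side is $O_P\{p(N^{1-a}+N^{-a/2})\}$. With high probability, the left side is therefore at most a deterministic $\varepsilon=o(p|w_N|)$.

*Step 3: the scores are nearly uncorrelated.* Let $\Phi,F,U,\Xi:\mathbb R^K\to\mathcal H$ have columns $\phi_k,f_k,g_k,\zeta_k$, respectively. Put $\Delta=\operatorname{diag}(\Delta_k)$ and $\Omega=F^*F$. Because $g_k\in V_k$, the matrix
$$T:=\Delta^{-1}\Phi^*U=\Omega+\tau u^\top+\Delta^{-1}\Phi^*\Xi$$
is upper triangular.

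We have $\|\tau\|^2\le\|\Omega\|$, so $\|\tau u^\top\|_F\lesssim p\|\Omega\|$. By (13), $\|\Phi\Delta^{-1}x\|_{(N)}^2\le(\|\Omega\|+1)\|x\|^2$. Hence $\|\Delta^{-1}\Phi^*\Xi\|_F\le\varepsilon(\|\Omega\|+1)^{1/2}$.

Now $\Omega$ is symmetric with unit diagonal, and its entries below the diagonal cancel those of the other two terms. So $\|\Omega-I\|\lesssim p\|\Omega\|$. For small $\theta$, this yields
$$\|\Omega-I\|+\|T-I\|+\|u\|=O(p). \tag{14}$$
Since $U=\Phi\Delta T$, we also have
$$\Phi^*=\Delta^{-1}T^{-\top}U^*. \tag{15}$$

*Step 4: the $N$th coordinate.* Put $y=\lambda^{-1/2}U^*e_N$. Then $y=F^*e_N+w_Nu+O(\varepsilon)$. By (15), $F^*e_N=\lambda\Delta^{-2}T^{-\top}y$, which has norm $O(\theta)\|y\|$ by (13). Therefore
$$\|y-w_Nu\|=O(\theta p|w_N|). \tag{16}$$

Take any $b=Ux\in V_K$, and put $h=b-e_1$. From $\Gamma e_1=e_1$ we get $Q_Ke_1=(Q_K\Gamma Q_K)Q_Ke_1+Q_K\Gamma P_Ke_1$. Theorem B.1 and Lemma B.2 then give $\|Q_Kh\|=\|Q_Ke_1\|\le A_\theta p\sqrt\lambda$, for a constant $A_\theta$. Also, by (13)–(15),
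$$\sqrt\lambda\,\|\Phi^*h\|\lesssim\|U^*h\|\lesssim\|h\|_\Gamma+\varepsilon\|h\|_{(N)}.$$
Combining these bounds and absorbing the last term gives
$$\|h\|_{(N)}\lesssim\|h\|_\Gamma+A_\theta p\lambda. \tag{17}$$

If $\|h\|_\Gamma>\lambda$, the bound in (i) holds. Otherwise $\|U^*h\|=O(\lambda)$ for large $n$, and (15) gives $\|\Delta^{-1}\Phi^*h\|=O(\theta)$. We have
$$Tx=\Delta^{-1}\Phi^*b=F^*e_1+\Delta^{-1}\Phi^*h.$$
Step 1 and (14) thus give $\|x-(1,0,\dots,0)^\top\|=O(\sqrt\theta)$. By (16),
$$\langle h,e_N\rangle=\sqrt\lambda\,x^\top y=\sqrt\lambda\,w_N\{u_1+O(\sqrt\theta\,p)\}.$$
Since $|u_1|\gtrsim p$, a small $\theta$ gives
$$\|h\|_\Gamma\ge\sqrt\lambda\,|\langle h,e_N\rangle|\ge d_n:=c\,p|w_N|\lambda.$$
This proves (i), and $\theta$ is now fixed.

*Step 5: at most $K$ components.* Because $N\gg\log n$, Gaussian concentration gives $\max_i\|X_i\|_*^2\lesssim N$ with high probability. Any fit with at most $K$ components has $\widehat m_i-m_i=h_0+\langle X_i,h\rangle$, where $h_0\in\mathbb R$ and $h\in V_K-e_1$. By (i) and (17), $\|h\|_\Gamma\ge d_n$ and $\|h\|_{(N)}\lesssim\|h\|_\Gamma\log N$.

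Shrink $(h_0,h)$ until $h_0^2+\|h\|_\Gamma^2=d_n^2$. This can only reduce the loss. Every $|h_0+\langle X_i,h\rangle|$ is then $O(d_n\sqrt N\log N)=o(1)$, so truncation is inactive. Lemma B.1(i) and $\|\bar X\|_*=O_P(\sqrt{N/n})$ give
$$L_n\ge d_n^2/2\asymp w_N^2N/n.$$

*Step 6: more than $K$ components.* Let $P$ be the projection of $\mathbb R^n$ onto $\{(\langle X_i,b\rangle)_i:b\in V_K\}\subset\mathcal Z$. By (13), (14) and Lemma B.1, the norms $\|\cdot\|_{(N)}$ and $\|\cdot\|_{\widehat\Gamma}$ are uniformly equivalent on $V_K$. Thus $P$ has rank $K$ and $P_{ii}\lesssim N/n$.

Use $t$ and $\widetilde m$ as in Lemma C.1, and put
$$r^*=\frac{(I_n-\rho W)Y-m}{\sigma}=\frac{\sigma_0(I_n-tG)\xi-t\widetilde m}{\sigma}.$$
At any root, $P\psi_1(r)=0$. Hence
$$\|P\psi_1(r^*)\|^2\le\|\psi_1(r^*)-\psi_1(r)\|^2\lesssim nL_n. \tag{18}$$

Condition on the curves and fix $(\sigma,\rho)$. Let $\pi_i$ be the probability that $|r_i^*|\le c_1$. The inverse of $I_n-tG$ is bounded by $C_6$. Bessel's inequality and Gaussian integration by parts therefore give
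$$E\|P\psi_1(r^*)\|^2\ge\|E[P\psi_1(r^*)\xi^\top]\|_F^2\asymp\|P\operatorname{diag}(\pi_i)(I_n-tG)\|_F^2\gtrsim\sum_iP_{ii}\pi_i^2.$$
With high probability $\|\widetilde m\|_n\lesssim1$. The indices with $|\widetilde m_i|>M$ then contribute $O(N/M^2)\le K/2$ to $\operatorname{tr}P$, for a large constant $M$. On the other indices $\pi_i\gtrsim1$. So the last sum is $\gtrsim K$.

The function $\|P\psi_1(r^*)\|$ is $O(1)$-Lipschitz in $\xi$, so it is $\gtrsim\sqrt K$ except with probability $e^{-cK}$. A union bound over a grid of mesh $1/n$ extends this to all $(\sigma,\rho)$, because moving to the grid changes $r^*$ by $O_P(n^{-1/2})$ in Euclidean norm. By (18), $L_n\gtrsim N/n$, simultaneously for all larger numbers of components.

Since $N/n\asymp p^{2/(2a+1)}n^{-2a/(2a+1)}$, Steps 5 and 6 prove (ii). ∎

Call $r_n$ the *exact worst-case rate* if some choice of $K$ gives $L_n=O_P(r_n)$ uniformly for the local roots, while no rule for selecting $K$ and a root gives $L_n=o_P(r_n)$ uniformly.

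**Corollary D.1.** *Assume $C_6$ and $C_7$. Consider $\beta\in\mathcal B_s$ and the laws satisfying $C_1$–$C_3$ with $\omega(\mathcal F)\le\omega$. Either centre by the mean, or restrict to symmetric laws and centre by the spatial median. The exact worst-case rate of the RFPC-based estimator is (1) for every $s\ge0$ and fixed $\omega>0$. It is (2) for every $s\ge1$ and every sequence $\omega_n\in[0,1]$. The minimax rate is $n^{-\nu(s)}$, and the pooled basis attains it.*

*Proof.* We first check the usual minimax lower bound for the loss $L_n$. Take Gaussian curves, with $\beta_0$, $\sigma_0$ and $\rho_0$ known. Let $J\asymp n^{1-\nu(s)}$ and
$$\beta_\iota=c\,n^{-1/2}\sum_{j\le J}\iota_j\lambda_j^{-1/2}e_j,$$
where $\iota$ ranges over a Varshamov–Gilbert subset of $\{0,1\}^J$. For small $c$, these functions belong to $\mathcal B_s$.

With high probability, every difference $h$ of two of them has $\|h\|_{\widehat\Gamma}^2\asymp c^2J/n$ and $\max_i|\langle X_i,h\rangle|\lesssim J/\sqrt n\to0$. They are thus separated by order $c\sqrt{J/n}$ in the metric defining $L_n^{1/2}$. Their conditional Kullback–Leibler divergences are $O(c^2J)$. Fano's lemma gives the lower bound $n^{-\nu(s)}$ for all estimators.

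Next, apply Theorem D.1 with $p=\min\{\omega,\theta\}$ and $w=(e_1+e_N)/\sqrt2$. This gives the lower bound $\omega^{2/(2a+1)}n^{-2a/(2a+1)}$ whenever $np^2\ge n^{(2a+1)(1-\nu(s))}$. In the remaining case, that quantity is $O(n^{-\nu(s)})$. Theorem C.1 supplies all the matching upper bounds. ∎
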